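\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\done}{\hfill$\square$}

\title{Root-$N$ inference when any one of many propensity or prognostic scores is correct}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A doubly robust estimator stays consistent when one of its two score models is wrong. With high-dimensional or nonparametric models, however, it generally loses the root-$N$ rate and a valid standard error. We show how to avoid this loss when the outcome is bounded and the propensity score is bounded away from zero and one by a known constant. From any two online least squares algorithms, one for each score, we build an estimator of the average treatment effect with error $O(N^{-1/2}+R/N)$. Here $R$ is the worst-case regret of the algorithm whose model is correct, and the other model may be arbitrarily wrong. If $R=o(\sqrt N)$ and the conditional variance of the outcome is bounded below, a blocked version is asymptotically normal with the ordinary sample standard error. As a consequence, suppose that either the propensity score or the prognostic scores are unknown monotone functions of $s$-sparse indices in $P\ge 64s^3$ arbitrarily distributed covariates. Then the minimax error is of order $\min\{1,\,N^{-1/2}+s\log P/N\}$. In particular, root-$N$ inference is possible when just one of $\exp\{o(\sqrt N)\}$ candidate scores is correct up to a monotone link, with neither its identity nor its type known. The error bound and the normal limit extend to any fixed number of treatment periods, provided one of the two models is correct in each period.
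\end{abstract}

\section{Introduction}

An analyst who adjusts for many covariates usually summarizes them by a score. The propensity score \citep{rr83} describes who is treated, and the prognostic score \citep{hansen08} describes who does well. Either removes confounding if it is correct. Doubly robust methods use both, since it is rarely known which model to trust. This protection is of limited use unless it extends to confidence intervals. The standard theory requires the product of the two estimation errors to be $o(N^{-1/2})$ \citep{dml18}. If one model is wrong, this asks the other to be estimated faster than the parametric rate.

\citet{acpa18} proposed matching on lasso estimates of both scores. They proved that a correct score of either type remains valid when any other function of the covariates is added to it. Since conditioning on a score is unaffected by one-to-one transformations, their identification result does not need the link functions to be known. Three questions about estimation were left open. Their stated rate with $P$ covariates is $\sqrt{\log P/N}$, while their simulations suggested $N^{-1/2}$. No limiting distribution was available. They also noted that matching on more than two scores may slow the rate \citep{ai06}, so that each added safeguard appears to have a price. This paper asks what it costs, for the best possible estimator, not to know which score is correct.

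For sparse generalized linear models with known links, much is understood. \citet{aiw18} obtained root-$N$ inference from a sparse linear outcome model alone, and \citet{ws24} from a sparse logistic propensity model alone. \citet{tan20} and \citet{srr19} allowed either model to be wrong, provided that the limit of the wrong fit is also sparse. \citet{lww23} removed that proviso by calibrating the two fits in turn. Theirs is the closest earlier result on inference, and it relies on the generalized linear form and on known smooth links. \citet{zjb21} treated sparse working models for time-varying treatments. Protection against several misspecified models was introduced by \citet{hw13} and brought to matching by \citet{yz23}, in both cases for a fixed number of parametric models.

Less is known for general classes of scores. \citet{hw21} treated a convex class of outcome regressions. \citet{bcvg17}, \citet{vlc24} and \citet{bkdb24} obtained doubly robust inference with flexible learners, under further conditions on regressions of the residuals on the fitted scores. Something beyond accurate fits is needed, because the product of the errors is the best possible rate when accuracy is all that is known \citep{bkw23,js24}. The recent preprints of \citet{gycf26} and \citet{gu26}, which we cite from recollection of their abstracts, use adversarial calibration in the partially linear model and related problems. They bound the error by a squared stochastic error plus a product of approximation errors. The form of our bound \eqref{eq:bothwrong} should be credited to them.

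Our approach, {\em doubly robust forecasting}, reduces doubly robust inference to online least squares. The units are processed one at a time, and each receives two forecast scores that solve a pair of clipped linear equations. We prove that the resulting estimator is within $O\{(R+1)/N\}$ of an exactly unbiased oracle, where $R$ is the regret for the correct model. Neither the accuracy nor the complexity of the wrong model enters, and its fitted values need not converge. We deduce uniformly valid confidence intervals, the minimax rate for sparse scores with unknown links, and inference for $T$ treatment periods under all $2^T$ patterns of misspecification. To our knowledge, the reduction and these consequences are new.

The construction borrows three ideas. Choosing forecasts so that a set of gamblers cannot profit is the defensive forecasting of \citet{vts05}. Online regression was used to enforce calibration by \citet{gjrr24}. Averaging an influence function at sequentially fitted scores goes back at least to \citet{vl14}.

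\section{Methodology and asymptotic results}

\subsection{Notation and framework}
\label{sec:notation}

We observe $N$ independent copies of $(Y,W,X)$, with outcome $Y$, binary treatment $W$ and covariates $X$. The target is $\tau=E\{Y(1)-Y(0)\}$. The following conditions are in force until Section \ref{sec:time}.

\smallskip
\textit{Consistency and boundedness:} $Y=Y(W)$ and $0\le Y(0),Y(1)\le1$.

\textit{Strong ignorability:} $Y(0),Y(1)\indep W\mid X$.

\textit{Strict positivity:} $\eta\le\varphi(X)\le1-\eta$ for a known $\eta>0$, where $\varphi(X)=\Pr(W=1\mid X)$.
\smallskip

\noindent Put $b=1/\eta$. For $w\in\{0,1\}$, the inverse propensity score and the prognostic score are
\[
\alpha_w(X)=1/\Pr(W=w\mid X)\in[1,b],\qquad \Psi_w(X)=E\{Y(w)\mid X\}.
\]
We estimate $\theta_w=E\Psi_w(X)$ separately for each arm. When the arm is fixed we drop the subscript and write $D=I(W=w)$. The working models for $\alpha$ and $\Psi$ are nonempty classes $\F$ and $\G$ of bounded functions. The letter $C$ denotes constants that depend only on $\eta$ unless stated otherwise.

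We use the models only through algorithms of the following kind. A {\em learner} with range $[-B,B]$ is shown design points $x_1,\dots,x_n$. In round $i$ it predicts $\hat y_i\in[-B,B]$, as a measurable function of the design and the earlier labels, and then receives a label $y_i\in[-B,B]$. It has {\em regret} $R\ge0$ on $\G$ if
\begin{equation}
\sum_{i\le n'}(\hat y_i-y_i)^2-\sum_{i\le n'}\{g(x_i)-y_i\}^2\le R
\label{eq:regret}
\end{equation}
for all designs, all labels, all $g\in\G$ and all $n'\le n$. A learner is {\em nonanticipating} if $\hat y_i$ does not use $x_{i+1},\dots,x_n$.

Learners can be combined. Given countably many learners with prior probabilities $\pi_k$, exponential weighting has cumulative loss at most $8B^2\log(1/\pi_k)$ above that of learner $k$, for every $k$ \citep[Section 3.3]{cl06}. A class of $K$ functions therefore admits regret $8B^2\log K$. Infinite classes are treated in Section \ref{sec:many}.

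\subsection{Identifiability and double robustness}

For numbers $a$ and $m$, define the augmented inverse probability weighted transform \citep{rrz94} and its two residuals by
\[
Z(a,m)=m+Da(Y-m),\qquad u=1-Da,\qquad v=D(Y-m).
\]
Both $Z(a,\Psi(X))$ and $Z(\alpha(X),m)$ have conditional mean $\Psi(X)$ given $X$. A correct score thus identifies $\theta$ whatever it is paired with, as in Theorem 1 of \citet{acpa18}. Moreover,
\begin{equation}
Z(a,m)-Z(a,\Psi)=-(\Psi-m)\,u,\qquad Z(a,m)-Z(\alpha,m)=-(\alpha-a)\,v.
\label{eq:identity}
\end{equation}

These identities show the difficulty. If only the prognostic model is correct, the first difference is of the same order as the error $\Psi-m$. Its average is smaller only if the weights $a$ balance that particular error. If only the propensity model is correct, the residuals of $m$ must instead be orthogonal to $\alpha-a$. Each score has to be adjusted for the unknown error of the other, and each adjustment changes that error. We resolve this circularity one unit at a time.

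\subsection{Definition of the doubly robust forecasting estimator}
\label{sec:def}

Fix an arm and a sample of $n$ units. The routine below has inputs $M\ge1$ and $\omega_i\in[0,1]$, which all equal $1$ until Section \ref{sec:time}. Set $B=2b(b+2M)$. Take two copies, marked $+$ and $-$, of a learner for $\G$, and two copies of a learner for $\F$. All have range $[-B,B]$ and design $X_1,\dots,X_n$. Give them weights $G^+=G^-=F^+=F^-=1$. For each unit in turn, with the index $i$ suppressed, proceed as follows.

\begin{enumerate}
\item Collect the predictions $g^\pm$ of the learners for $\G$ and $f^\pm$ of the learners for $\F$.
\item Solve for the forecasts $(a,m)$:
\begin{align}
m&=\clip_{[-M,M]}\ \frac{G^+g^++G^-g^-+\omega\{F^+(f^+-a)-F^-(f^--a)\}}{G^++G^-},\label{eq:m}\\
a&=\clip_{[1,b]}\ \frac{F^+f^++F^-f^-+\omega\{G^+(g^+-m)-G^-(g^--m)\}}{F^++F^-},\label{eq:a}
\end{align}
where $\clip$ returns the nearest point of the interval.
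\item Read the treatment and outcome of the unit, and compute $u$, $v$ and $Z(a,m)$.
\item Give the learners for $\G$ the labels $y^\pm=m+b(v\pm\omega u)$. Give the learners for $\F$ the labels $z^\pm=a+b(u\pm\omega v)$.
\item Multiply $G^\pm$ by $1+(g^\pm-m)(y^\pm-m)/(2B^2)$, and $F^\pm$ by $1+(f^\pm-a)(z^\pm-a)/(2B^2)$.
\end{enumerate}

The routine is well defined. Since $|u|\le b$ and $|v|\le2M$, each label is within $B/2$ of the corresponding forecast and lies in $[-B,B]$. The multipliers in Step 5 then lie in $[1/2,3/2]$, so the weights stay positive. Substituting \eqref{eq:m} into \eqref{eq:a} gives a map from $[1,b]$ to itself with Lipschitz constant at most
\[
\frac{|F^+-F^-|\,|G^+-G^-|}{(F^++F^-)(G^++G^-)}<1.
\]
Step 2 therefore has a unique solution. It can be found by checking nine linear systems, so the work per unit outside the learners is constant.

Split the $N$ units into $J\ge1$ blocks of size $n=N/J$, where we assume for simplicity that $J$ divides $N$. Run the routine afresh in each block and for each arm. Let $\psi_i$ be the value of $Z_i(a_i,m_i)$ for arm $1$ minus its value for arm $0$. The doubly robust forecasting estimator and its variance estimate are
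\[
\widehat\tau=\frac1N\sum_{i=1}^N\psi_i,\qquad \widehat\sigma^2=\frac1N\sum_{i=1}^N(\psi_i-\widehat\tau)^2 .
\]
One block suffices for point estimation. Several are used only for the normal limit.

\subsection{Rate of convergence of the estimator}

Consider one arm and one block, and let the learners have regrets $R_\alpha$ on $\F$ and $R_\Psi$ on $\G$. With $\|\cdot\|$ the $L_2$ norm under the law of $X$, define
\[
r_\alpha^2=\frac{R_\alpha+1}{n},\qquad r_\Psi^2=\frac{R_\Psi+1}{n},\qquad
\delta_\alpha=\inf_{f\in\F}\|f-\alpha\|,\qquad \delta_\Psi=\inf_{g\in\G}\|g-\Psi\|.
\]
Write $\alpha_i=\alpha(X_i)$ and $\Psi_i=\Psi(X_i)$.

\medskip
\noindent\textit{{\bfseries Theorem 1:} Under the conditions of Section \ref{sec:notation}, for every $n$,}
\begin{align}
E\,\frac1n\sum_{i=1}^n(m_i-\Psi_i)^2&\le C(r_\Psi^2+\delta_\Psi^2),\label{eq:mse}\\
E\,\Big|\frac1n\sum_{i=1}^n\{Z_i(a_i,m_i)-Z_i(a_i,\Psi_i)\}\Big|&\le C\{r_\Psi^2+\delta_\Psi^2+\delta_\Psi(r_\alpha+\delta_\alpha)\}.\label{eq:oracle}
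\end{align}
\textit{The same bounds hold for $a_i-\alpha_i$ and for $Z_i(a_i,m_i)-Z_i(\alpha_i,m_i)$, with the subscripts $\alpha$ and $\Psi$ exchanged.}
\medskip

The main case is a correct model. If $\Psi\in\G$, the right side of \eqref{eq:oracle} is $C(R_\Psi+1)/n$, whatever the propensity model and its learner may be. The bias is then of the order of the {\em squared} error bound for the correct score. The same holds if instead $\alpha\in\F$, and the routine is not told which case applies. If both models are correct, the smaller regret governs the bias.

The theorem also covers two wrong models. Apply it to the score with the smaller $\delta$. The oracle average has error $O(n^{-1/2})$, as shown in Appendix B, so
\begin{equation}
E\,\Big|\frac1n\sum_{i=1}^nZ_i(a_i,m_i)-\theta\Big|\le C\big(n^{-1/2}+r_\alpha^2+r_\Psi^2+\delta_\alpha\delta_\Psi\big).
\label{eq:bothwrong}
\end{equation}

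\textit{Sketch Proof of Theorem 1:} Regard each weight as the capital of a gambler, which grows when a learner predicts its labels better than the forecast does. Equations \eqref{eq:m} and \eqref{eq:a} make the four bets cancel, so no learner beats the forecast by more than a constant on average. By \eqref{eq:regret}, a correct $\Psi\in\G$ cannot beat it by much more than $R_\Psi$. On the labels $y^\pm$, the advantage of $\Psi$ is
\[
\sum_i\{2b(\Psi_i-m_i)v_i-(\Psi_i-m_i)^2\}\ \pm\ 2b\sum_i(\Psi_i-m_i)u_i .
\]
The first sum has expectation at least $E\sum_i(\Psi_i-m_i)^2$. The second is the error in \eqref{eq:identity}, and it appears with both signs. Both are therefore $O(R_\Psi+1)$. The full proof is in Appendix A.

\subsection{Estimation of standard errors}

When a model is wrong, its forecasts need not settle down, and neither need the conditional variance of $\psi_i$. A slowly growing number of independent blocks removes the need for either.

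\medskip
\noindent\textit{{\bfseries Theorem 2:} Assume the conditions of Section \ref{sec:notation}. Suppose that in each arm, either $\alpha\in\F$ and $R_\alpha\le R$, or $\Psi\in\G$ and $R_\Psi\le R$, where the regrets refer to $n=N/J$ rounds. The distribution, the models and $R$ may depend on $N$.}
\begin{enumerate}
\item[(a)] \textit{$E|\widehat\tau-\tau|\le C\{N^{-1/2}+J(R+1)/N\}$.}
\item[(b)] \textit{Suppose that $\Var(Y\mid W,X)\ge\sigma_0^2$ for a fixed $\sigma_0>0$, that $J\to\infty$, and that $J(R+1)=o(\sqrt N)$. Then, uniformly over the distributions satisfying these conditions,}
\[
\sqrt N\,(\widehat\tau-\tau)/\widehat\sigma\ \longrightarrow\ \mathrm{Normal}(0,1)\quad\textit{in distribution.}
\]
\item[(c)] \textit{Suppose that $J(R+1)=o(\sqrt N)$ and that $r_\alpha,r_\Psi,\delta_\alpha,\delta_\Psi\to0$ in both arms. Then $\widehat\tau=N^{-1}\sum_i\psi_i^*+o_p(N^{-1/2})$, where $\psi_i^*$ is $\psi_i$ evaluated at the true scores.}
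\end{enumerate}

\noindent A proof is given in Appendix B. Since $\widehat\sigma$ is bounded, the interval $\widehat\tau\pm1.96\,\widehat\sigma/\sqrt N$ has length $O(N^{-1/2})$. Under (b) it has asymptotic coverage $95\%$ whichever model is correct, with no correction for the estimation of the scores. A suitable $J$ exists whenever the regret over $N$ rounds is $o(\sqrt N)$. In (c), $\psi_i^*-\tau$ is the efficient influence function of \citet{hahn98}. Efficiency thus requires only that the second score be learned consistently, however slowly.

\section{Many scores with unknown links}
\label{sec:many}

\subsection{Classes with small regret}

Because a learner may look at the covariates of its block in advance, ordinary covering numbers control its regret. The next lemma is a fixed-design form of the chaining bounds of \citet{rs14} and \citet{gg15}. We prove the form we need in Appendix C.

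\medskip
\noindent\textit{{\bfseries Lemma 1:} Let $0<q<2$ and $A,\Lambda\ge0$. Suppose that for every design and every $\epsilon\in[1/n,1]$, the vectors $(g(x_i))_{i\le n}$, $g\in\G$, have a measurably chosen $\epsilon$-net in the norm $(n^{-1}\sum_iz_i^2)^{1/2}$ with at most $\exp(\Lambda+A\epsilon^{-q})$ elements. Then some learner has regret at most $C(\Lambda+n^{q/(2+q)})$ on $\G$, with $C$ depending on $A$, $q$ and $B$. If $\G$ has nets of this size in the supremum norm, the learner can be taken nonanticipating.}
\medskip

The exponent $q/(2+q)$ is below $1/2$, so Theorem 2(b) is available for every such class with $\Lambda=o(\sqrt N)$. No convexity is needed. Examples include uniformly bounded VC-subgraph classes of dimension $o(\sqrt N/\log N)$, and H\"older balls on $[0,1]^d$ of smoothness greater than $d/2$ \citep[Theorems 2.6.7 and 2.7.1]{vw96}.

\subsection{The minimax rate for sparse scores}

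Fix $V\ge1$ and $\eta\le1/4$. Call a function on $\mathbb R^P$ an {\em $s$-sparse score} if it has the form $\ell(x'\gamma)$, where $\gamma$ has at most $s$ nonzero entries and the link $\ell:\mathbb R\to[0,1]$ has total variation at most $V$. Every monotone link qualifies. Let $\mathcal M(s,P)$ be the set of distributions satisfying the conditions of Section \ref{sec:notation} for which either $\varphi$ is an $s$-sparse score, or both $\Psi_0$ and $\Psi_1$ are. There is no condition on the law of $X$, on the size of the coefficients, or on effect modification.

\medskip
\noindent\textit{{\bfseries Theorem 3:} There are learners, not depending on $s$, for which the following hold. The constants $C$ and $c>0$ depend only on $\eta$ and $V$.}
\begin{enumerate}
\item[(a)] \textit{With $J=1$, $\ \sup_{\mathcal M(s,P)}E|\widehat\tau-\tau|\le C\min\{1,\,N^{-1/2}+s\log(PN)/N\}$.}
\item[(b)] \textit{If $J\to\infty$ and $J\{s\log(PN)+N^{1/3}\}=o(\sqrt N)$, the normal limit of Theorem 2(b) holds uniformly over the members of $\mathcal M(s,P)$ with $\Var(Y\mid W,X)\ge\sigma_0^2$.}
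\item[(c)] \textit{If $P\ge64s^3$, then, with the infimum taken over all estimators,}
\[
c\,\min\Big\{1,\frac1{\sqrt N}+\frac{s\log P}N\Big\}\le\inf_{\widetilde\tau}\sup_{\mathcal M(s,P)}E|\widetilde\tau-\tau|\le C\min\Big\{1,\frac1{\sqrt N}+\frac{s\log P}N\Big\}.
\]
\textit{The lower bound holds even if $\varphi$, $\Psi_0$ and $\Psi_1$ are all $s$-sparse scores.}
\end{enumerate}

\noindent The proof is in Appendix D. The lower bound uses a mixture argument of the kind in \citet{rtlv09}, and its rate is familiar from sparse linear regression \citep{cg17}. The new part is that this rate is attained when one model is arbitrarily wrong and the link of the other is unknown.

The case $s=1$ answers the question about additional scores. Take $K$ prespecified candidate scores, for instance from earlier studies, and suppose that one of them is, up to a monotone link, the propensity score or a prognostic score for both arms. Apply the learners to the $K$ scores. The error is $O(N^{-1/2}+\log K/N)$, this order is optimal in the worst case, and confidence intervals are available when $\log K=o(\sqrt N)$. The lower bound also shows that the term $R/N$ in Theorem 2(a) cannot be improved in general.

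This case is computationally tractable. The online isotonic regression algorithm of \citet{kkm16} runs in polynomial time and has regret $O(n^{1/3}\log^{2/3}n)$ against bounded monotone functions on $n$ known ordered points. Exponential weighting of $2K$ copies, one for each score and direction, gives a suitable learner in time polynomial in $K$ and $n$.

\subsection{Comparison with matching on all the candidates}

Matching on prespecified scores gives a difference of weighted means whose weights do not involve the outcomes. No such estimator attains the root-$N$ rate for very many candidates, however the weights are chosen.

\medskip
\noindent\textit{{\bfseries Proposition 1:} Let $\widetilde\tau=\sum_i(2W_i-1)\kappa_iY_i$. Suppose that the weights $\kappa_i\ge0$ depend only on the covariates and treatments and sum to one in each arm, with all $\kappa_i=0$ if an arm is empty. If $N$ is sufficiently large and $N^4\le P\le e^N$, then}
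\[
\sup_{\mathcal M(1,P)}|E\widetilde\tau-\tau|\ge\tfrac14\sqrt{\log P/N}.
\]

\noindent The proof is in Appendix D. The proposition does not cover the estimator of \citet{acpa18}, whose prognostic score is fitted to the outcomes. It shows that some such use of the outcomes is necessary for a weighting estimator to improve on the rate $\sqrt{\log P/N}$.

\section{Time-varying treatments}
\label{sec:time}

Now let each unit contribute $(X_1,W_1,\dots,X_T,W_T,Y)$, with $T$ fixed and $Y\in[0,1]$. Let $H_t=(X_1,W_1,\dots,X_t)$ and fix a treatment rule $d_t(H_t)$. Put $D_t=I\{W_t=d_t(H_t)\}$, and say that a unit {\em reaches} period $t$ if $D_1=\dots=D_{t-1}=1$. For such units assume $\Pr(D_t=1\mid H_t)\ge\eta$, and define
\[
\alpha_t(H_t)=1/\Pr(D_t=1\mid H_t),\qquad \Psi_{T+1}=Y,\qquad \Psi_t(H_t)=E(\Psi_{t+1}\mid H_t,D_t=1).
\]
Under consistency and sequential ignorability, $\theta=E\Psi_1(H_1)$ is the mean outcome under the rule. Estimators that are consistent when one of $\alpha_t$ and $\Psi_t$ is correctly modeled in each period were studied by \citet{lsvc17} and \citet{rrb17}. We obtain inference under the same $2^T$ patterns.

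Keep one copy of the routine for each period, with $M_t=(3b)^{T-t}$ and nonanticipating learners for classes $\F_t$ and $\G_t$. For each unit, move forward through the periods that it reaches. In period $t$, carry out Steps 1 and 2 with design point $H_t$ and $\omega_t=\prod_{l<t}(a_l/b)$, obtaining $(a_t,m_t)$. Then move backward, setting
\begin{equation}
Z_{T+1}=Y,\qquad Z_t=m_t+D_ta_t(Z_{t+1}-m_t),
\label{eq:recursion}
\end{equation}
where the last term is zero if $D_t=0$. Complete Steps 3 to 5 for period $t$ with $Z_{t+1}$ as the outcome. By induction $|Z_{t+1}|\le M_t$, as the routine requires. Use $J$ blocks as before, and let $\widehat\theta$ and $\widehat\sigma^2$ be the sample mean and variance of $Z_1$.

\medskip
\noindent\textit{{\bfseries Theorem 4:} In this setting, suppose that for each $t$ either $\alpha_t\in\F_t$ or $\Psi_t\in\G_t$, and that the learner for that class has regret at most $R$ over $N/J$ rounds. Then}
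\[
E|\widehat\theta-\theta|\le C\{N^{-1/2}+J(R+1)/N\},
\]
\textit{with $C$ depending only on $\eta$ and $T$. If also $\Var(Y\mid H_T,W_T)\ge\sigma_0^2>0$, $J\to\infty$ and $J(R+1)=o(\sqrt N)$, then $\sqrt N(\widehat\theta-\theta)/\widehat\sigma$ converges in distribution to $\mathrm{Normal}(0,1)$, uniformly over such distributions.}
\medskip

\noindent The proof is in Appendix E. For example, each period may have $K=\exp\{o(\sqrt N)\}$ candidate scores with values in $[0,1]$, one of which is correct up to a link with a bounded Lipschitz constant. Lemma 1 then applies in the supremum norm, with $\Lambda=\log K$ and $q=1$.

\section{Discussion}

With bounded outcomes and strict positivity, one correct model with regret $o(\sqrt N)$ is enough for root-$N$ inference, and the analyst need not know which model it is. For sparse scores with $P\ge64s^3$, the minimax rate with one correct model is the same as with two. Adding candidate scores has a second-order cost that is logarithmic in their number.

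These results do not conflict with the lower bounds of \citet{bkw23} and \citet{js24}. Condition \eqref{eq:regret} asks more than accuracy on the real outcomes. The learner must also compete with its class on artificial labels, and it is the difference between its two fits that reveals the imbalance to be removed. Algorithms without such a guarantee, including the usual cross-validated lasso, are not covered.

There are other limitations. The estimator is not a matching estimator, and we do not derive the limiting distribution of the one proposed by \citet{acpa18}. It depends on the order of the units and requires a known positivity constant. The learner behind Theorem 3 is not computationally efficient. Finally, we have not optimized the constants or carried out a numerical study, so performance at moderate sample sizes remains to be assessed.

\appendix

\section{Proof of Theorem 1}

We first state the basic inequality in a form that also serves for Theorem 4.

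\medskip
\noindent{\bf Result 1:} Run the routine on $n$ units, some of which may be skipped, with outcomes in $[-M,M]$. Suppose that the decision to process unit $i$, the four predictions and $\omega_i$ are measurable with respect to a $\sigma$-field $\mathcal H_i$ that contains the earlier rounds. Suppose also that $p_i=\Pr(D_i=1\mid\mathcal H_i)\ge\eta$ for processed units. Let $S$ be the final sum of the four weights. Then $E(4B^2\log S)\le6B^2$, and for all $g\in\G$ and $f\in\F$,
\begin{align}
\sum_i\{2b(g_i-m_i)v_i-(g_i-m_i)^2\}+2b\,\Big|\sum_i\omega_i(g_i-m_i)u_i\Big|&\le R_\Psi+4B^2\log S,\label{eq:keyg}\\
\sum_i\{2b(f_i-a_i)u_i-(f_i-a_i)^2\}+2b\,\Big|\sum_i\omega_i(f_i-a_i)v_i\Big|&\le R_\alpha+4B^2\log S.\label{eq:keyf}
\end{align}
Here $g_i$ and $f_i$ are the values at the design points, and the sums run over processed units.

\medskip
\noindent{Proof:} Let $\widetilde m$ and $\widetilde a$ be the fractions in \eqref{eq:m} and \eqref{eq:a} before clipping. In one round the sum of the weights changes by $b/(2B^2)$ times
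\begin{align*}
&\sum_\pm G^\pm(g^\pm-m)(v\pm\omega u)+\sum_\pm F^\pm(f^\pm-a)(u\pm\omega v)\\
&\qquad=(G^++G^-)(\widetilde m-m)\,v+(F^++F^-)(\widetilde a-a)\,u .
\end{align*}
If $\widetilde m>m$, then $m=M$ and $v\le0$. If $\widetilde m<m$, then $m=-M$ and $v\ge0$. The first term is therefore never positive. In the second term, the coefficient of $u$ is $\mathcal H_i$-measurable, and $E(u\mid\mathcal H_i)=1-p_ia$. If $\widetilde a>a$, then $a=b$ and $1-p_ia\le0$. If $\widetilde a<a$, then $a=1$ and $1-p_ia\ge0$. The sum of the weights is thus a supermartingale. Hence $ES\le4$, and Jensen's inequality gives $E\log S\le\log4<3/2$.

Next fix a sign, and put $h=g^\pm-m$ and $e=y^\pm-m$. Then $|h|\le2B$ and $|e|\le B/2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
4B^2\log\Big(1+\frac{he}{2B^2}\Big)\ge2he-\frac{h^2e^2}{B^2}\ge2he-h^2=(m-y^\pm)^2-(g^\pm-y^\pm)^2 .
\]
Sum over the rounds. The left side sums to $4B^2$ times the logarithm of the final $G^\pm$, which is at most $4B^2\log S$. Adding \eqref{eq:regret} gives
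\[
\sum_i\{(m_i-y_i^\pm)^2-(g_i-y_i^\pm)^2\}\le R_\Psi+4B^2\log S .
\]
The $i$th summand equals $2b(g_i-m_i)(v_i\pm\omega_iu_i)-(g_i-m_i)^2$. The inequality holds for both signs on every sample path, which proves \eqref{eq:keyg}. The same argument for $F^\pm$ proves \eqref{eq:keyf}. \done

\medskip
\noindent{\bf Proof of Theorem 1:} Let $\mathcal H_i$ be generated by $X_1,\dots,X_n$ and by $(W_l,Y_l)$ for $l<i$. The forecasts $(a_i,m_i)$ are $\mathcal H_i$-measurable, and $p_i=1/\alpha_i$. By independence of the units and ignorability,
\[
E(v_i\mid\mathcal H_i)=p_i(\Psi_i-m_i),\qquad E(u_i\mid\mathcal H_i)=p_i(\alpha_i-a_i).
\]
Fix $g\in\G$. Because $1\le bp_i\le b$,
\begin{align*}
2bp_i(g_i-m_i)(\Psi_i-m_i)&=bp_i\{(g_i-m_i)^2+(\Psi_i-m_i)^2-(g_i-\Psi_i)^2\}\\
&\ge(g_i-m_i)^2+(\Psi_i-m_i)^2-b(g_i-\Psi_i)^2 .
\end{align*}
Taking expectations in \eqref{eq:keyg}, with $\omega_i=1$, yields
\begin{equation}
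E\sum_i(\Psi_i-m_i)^2+2b\,E\Big|\sum_i(g_i-m_i)u_i\Big|\le R_\Psi+6B^2+bn\|g-\Psi\|^2 .
\label{eq:main}
\end{equation}
This proves \eqref{eq:mse}. The same steps applied to \eqref{eq:keyf} give \eqref{eq:main} with $(\Psi,m,g,u)$ replaced by $(\alpha,a,f,v)$, and hence the bound for $a_i-\alpha_i$.

By \eqref{eq:identity}, the sum in \eqref{eq:oracle} is the negative of
\[
\sum_i(g_i-m_i)u_i+\sum_i(\Psi_i-g_i)\,p_i(\alpha_i-a_i)+\sum_i(\Psi_i-g_i)\{u_i-E(u_i\mid\mathcal H_i)\}.
\]
The first sum is controlled by \eqref{eq:main}. By the Cauchy--Schwarz inequality and the bound for $a_i-\alpha_i$, the second has mean absolute value at most $Cn\|g-\Psi\|(r_\alpha+\delta_\alpha)$. The third is a sum of martingale differences, so its mean absolute value is at most $b\sqrt n\,\|g-\Psi\|\le b(1+n\|g-\Psi\|^2)$. Dividing by $n$ and letting $\|g-\Psi\|$ decrease to $\delta_\Psi$ proves \eqref{eq:oracle}. The remaining bound follows from the second identity in \eqref{eq:identity} by exchanging $(\Psi,m,g,u)$ with $(\alpha,a,f,v)$. \done

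\section{Proof of Theorem 2}

In each arm select a model that satisfies the hypothesis, and replace its forecast by the true score. Leave the other forecast as it was computed. Let $\psi_i^\circ$ be the resulting version of $\psi_i$. The selected models have $\delta=0$, so Theorem 1 and \eqref{eq:identity} give
\begin{equation}
E\Big|\frac1N\sum_{i=1}^N(\psi_i-\psi_i^\circ)\Big|+E\,\frac1N\sum_{i=1}^N(\psi_i-\psi_i^\circ)^2\le\frac{CJ(R+1)}N .
\label{eq:close}
\end{equation}

Consider one block, and write $\tau(X)=\Psi_1(X)-\Psi_0(X)$. Since $E(\psi_i^\circ\mid\mathcal H_i)=\tau(X_i)$,
\[
\psi_i^\circ-\tau=\xi_i+\{\tau(X_i)-\tau\},
\]
where the $\xi_i$ are bounded martingale differences with mean zero given all the covariates. It follows that the variables $\psi_i^\circ-\tau$ have mean zero and are uncorrelated. The block sum $U=n^{-1/2}\sum_i(\psi_i^\circ-\tau)$ therefore has mean zero and variance
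\[
\sigma^2=\frac1n\sum_{i=1}^nE(\psi_i^\circ-\tau)^2\le C .
\]
This calculation also applies to a single arm, and it does not use correctness of either model. The sums $U_1,\dots,U_J$ from the different blocks are independent and identically distributed, and
\[
N^{-1/2}\sum_{i=1}^N(\psi_i^\circ-\tau)=J^{-1/2}\sum_{j=1}^JU_j .
\]
Together with \eqref{eq:close}, this proves (a).

For (b), apply the Azuma--Hoeffding inequality to $\sum_i\xi_i$ and to $\sum_i\{\tau(X_i)-\tau\}$. It gives $EU^4\le C$. Given $\mathcal H_i$ and $W_i$, the variable $\psi_i^\circ$ is an affine function of $Y_i$ with slope at least one in absolute value. Hence $\sigma^2\ge\sigma_0^2$. By the Berry--Esseen theorem, the distribution function of $J^{-1/2}\sum_jU_j/\sigma$ is within $C\sigma_0^{-3}J^{-1/2}$ of the standard normal one.

By \eqref{eq:close}, $\sqrt N(\widehat\tau-\tau)$ differs from $J^{-1/2}\sum_jU_j$ by a term that tends to zero in mean. Also, $N^{-1}\sum_i(\psi_i^\circ-\tau)^2$ is an average of $J$ independent bounded variables with mean $\sigma^2$, so it equals $\sigma^2+O_p(J^{-1/2})$. By \eqref{eq:close}, part (a) and boundedness, replacing $\psi_i^\circ$ by $\psi_i$ and $\tau$ by $\widehat\tau$ changes it by $o_p(1)$. Thus $\widehat\sigma/\sigma\to1$ in probability. All these bounds depend only on $(\eta,\sigma_0,J,R,N)$, which proves (b) with the stated uniformity.

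For (c), the variables $\psi_i^\circ-\psi_i^*$ are martingale differences within each block. Each is bounded by $C$ times the sum over the arms of $|a_i-\alpha_i|+|m_i-\Psi_i|$. By Theorem 1, the second moment of $N^{-1/2}\sum_i(\psi_i^\circ-\psi_i^*)$ is at most $C$ times the sum over the arms of $r_\alpha^2+r_\Psi^2+\delta_\alpha^2+\delta_\Psi^2$. This tends to zero, and \eqref{eq:close} completes the proof. \done

\section{Proof of Lemma 1}

We use a standard defensive forecasting argument \citep{vts05}. A {\em test} $h$ supplies, before each prediction, a continuous function $h_i:[-B,B]\to\mathbb R$.

\medskip
\noindent{\bf Result 2:} Given finitely many tests with positive weights $\pi_h$ of total at most one, there is a learner whose residuals $e_i=y_i-\hat y_i$ satisfy
\[
\sum_{i\le n'}\{h_i(\hat y_i)e_i-2B^2h_i(\hat y_i)^2\}\le\log(1/\pi_h)
\]
for every test $h$, every label sequence and every $n'\le n$.

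\medskip
\noindent{Proof:} For $|e|\le2B$ and real $x$, convexity gives $\exp(xe)\le\cosh(2Bx)+e\sinh(2Bx)/(2B)$. Since $\cosh(2Bx)\le\exp(2B^2x^2)$,
\[
\exp(xe-2B^2x^2)\le1+e\tanh(2Bx)/(2B).
\]
Let $w_h$ be $\pi_h$ times the exponential of the sum accumulated by $h$ before round $i$. In round $i$, the total $\sum_hw_h$ increases by at most $e_iL(\hat y_i)/(2B)$, where $L(y)=\sum_hw_h\tanh\{2Bh_i(y)\}$ is continuous. Predict the smallest zero of $L$ in $[-B,B]$ if there is one. Otherwise predict $B$ if $L>0$ and $-B$ if $L<0$. In each case $e_iL(\hat y_i)\le0$ for every label. The total therefore never exceeds one, and neither does any $w_h$. \done

\medskip
\noindent{\bf Proof of Lemma 1:} Let $\epsilon_k=2^{-k}n^{-1/(2+q)}$ for $0\le k\le k^*$, where $k^*$ is the last index with $\epsilon_k\ge1/n$. Let $\mathcal N_k$ be the $\epsilon_k$-net, and put
\[
\Lambda_k=2\Lambda+2A\epsilon_k^{-q}+k+1,\qquad \lambda_k=\frac{\sqrt{\Lambda_k/n}}{B\epsilon_k}.
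\]
At level $0$, use the tests $h_i(y)=(g_i'-y)/(8B^2)$ for $g'\in\mathcal N_0$. At level $k\ge1$, use the tests $h_i(y)=\lambda_k(g_i'-g_i'')$ for $(g',g'')\in\mathcal N_k\times\mathcal N_{k-1}$. Give each test at level $k$ the weight $\exp(-\Lambda_k)$. The weights total at most $\sum_k\exp(-k-1)<1$, so Result 2 applies.

Fix $g\in\G$ and let $g^k$ be its nearest point in $\mathcal N_k$. All sums below run over $i\le n'$. Since $g^k$ and $g^{k-1}$ are within $3\epsilon_k$ of each other, Result 2 gives
\begin{align*}
\sum_i\{2(g_i^0-\hat y_i)e_i-\tfrac12(g_i^0-\hat y_i)^2\}&\le16B^2\Lambda_0,\\
\sum_i(g_i^k-g_i^{k-1})e_i&\le\frac{\Lambda_k}{\lambda_k}+18B^2\lambda_kn\epsilon_k^2=19B\epsilon_k\sqrt{n\Lambda_k}.
\end{align*}
Also $\sum_i(g_i-g_i^{k^*})e_i\le2Bn\epsilon_{k^*}\le4B$. The regret against $g$ equals $\sum_i\{2(g_i-\hat y_i)e_i-(g_i-\hat y_i)^2\}$, and $(g_i-\hat y_i)^2\ge\frac12(g_i^0-\hat y_i)^2-(g_i-g_i^0)^2$. The regret is therefore at most
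\[
16B^2\Lambda_0+n\epsilon_0^2+38B\sum_{k=1}^{k^*}\epsilon_k\sqrt{n\Lambda_k}+8B .
\]
We have $n\epsilon_0^2=\epsilon_0^{-q}=\sqrt n\,\epsilon_0^{1-q/2}=n^{q/(2+q)}$. Because $q<2$, the sum over $k$ is at most
\[
C\big\{\epsilon_0\sqrt{n(\Lambda+1)}+\sqrt n\,\epsilon_0^{1-q/2}\big\}\le C(\Lambda+n\epsilon_0^2).
\]
This proves the bound. With nets in the supremum norm, the tests in round $i$ require only $x_i$, so the learner is nonanticipating. \done

\section{Proofs of Theorem 3 and Proposition 1}

\noindent{\bf Upper bounds in Theorem 3:} Let $\F=\G$ consist of the functions $\ell(x'\gamma)$ with $s$-sparse $\gamma$ and with $\ell:\mathbb R\to[0,b]$ of total variation at most $b^2V$. This class contains every $s$-sparse score. If $\varphi$ is an $s$-sparse score, its link may be clipped to $[\eta,1-\eta]$, so the class also contains $\alpha_0$ and $\alpha_1$.

Fix the design. The ordering of the numbers $x_i'\gamma$, including ties, is determined by the signs of $\nu=\binom n2$ linear forms in $\gamma$. An arrangement of $\nu$ hyperplanes in $\mathbb R^s$ has at most $\sum_{j\le s}2^j\binom\nu j\le(2\nu+1)^s\le n^{2s}$ faces. Allowing for the support of $\gamma$, at most $(Pn^2)^s$ orderings occur.

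For each ordering, the vector $(\ell(x_i'\gamma))_i$ is a difference of two bounded monotone functions of the rank. Bounded monotone functions have $\epsilon$-nets of log size $O(1/\epsilon)$ in $L_2$ of any probability measure \citep[Theorem 2.7.5]{vw96}. Lemma 1 thus applies with $q=1$ and $\Lambda=s\log(Pn^2)$. The nets depend on the design only through its set of orderings, so they are measurable.

Combine the learners for $s=1,\dots,P$ by exponential weighting, with $\pi_s=1/\{s(s+1)\}$. For every $s$ the regret is at most $C\{s\log(Pn)+n^{1/3}\}$. Parts (a) and (b) follow from Theorem 2 and the boundedness of $\widehat\tau$.

For the upper bound in (c), it remains to absorb the term $s\log N/N$. If $s\le N^{1/4}$, this term is $O(N^{-1/2})$. Otherwise $P\ge N^{3/4}$, and it is $O(s\log P/N)$.

\medskip
\noindent{\bf Lower bound in Theorem 3:} Form $s$ disjoint groups of $k=\lfloor P/s\rfloor$ coordinates. To draw $X$, pick one group uniformly, fill it with independent random signs, and set all other coordinates to zero. For a choice $j=(j_1,\dots,j_s)$ of one coordinate in each group, let $h_j(X)=\sum_lX_{j_l}\in\{-1,1\}$. Then $E(h_jh_{j'})$ is the fraction of groups in which $j$ and $j'$ agree.

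Take $Y$ binary, write $\widetilde W=2W-1$ and $\widetilde Y=2Y-1$, and set
\[
\rho^2=\min\{1/4,\ s\log P/(6N)\}.
\]
Under $Q_j$, let $Y(0)=Y(1)$, and let $\widetilde W$ and $\widetilde Y$ be independent given $X$, each with mean $\rho h_j(X)$. Then $\tau=0$. Under $Q^t$, let $W$ be a fair coin independent of the potential outcomes, with $\Pr\{Y(w)=1\}=\{1+t(2w-1)\}/2$, and let these be independent of $X$. Then $\tau=t$, and $(\widetilde W,\widetilde Y)$ has probability function $(1+t\widetilde w\widetilde y)/4$. In all these distributions, $\varphi$, $\Psi_0$ and $\Psi_1$ are $s$-sparse scores with monotone links, and $1/4\le\varphi\le3/4$.

For one observation, the likelihood ratio of $Q_j$ to $Q^{\rho^2}$ is
\[
L_j=1+\frac{\rho\,h_j(X)(\widetilde W+\widetilde Y)}{1+\rho^2\widetilde W\widetilde Y},
\qquad\text{so that}\qquad
E_{Q^{\rho^2}}(L_jL_{j'})=1+\frac{2\rho^2}{1+\rho^2}E(h_jh_{j'}).
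\]
For independent uniform $j$ and $j'$, the number of agreements is Binomial$(s,1/k)$. The chi-squared divergence of the uniform mixture of the $N$-fold products of $Q_j$ from the $N$-fold product of $Q^{\rho^2}$ therefore satisfies
\[
1+\chi^2\le\Big\{1+\frac{\exp(2N\rho^2/s)}k\Big\}^s\le\exp\Big(\frac{2s^2P^{1/3}}P\Big)\le e^{1/8}.
\]
Here we used $k\ge P/(2s)$ and $P^{2/3}\ge16s^2$. The total variation distance is thus below $1/4$. By Le Cam's two-point bound, every estimator has mean absolute error at least $3\rho^2/8$ under one of these distributions.

Similarly, with $t=1/(3\sqrt N)$, the $N$-fold products of $Q^t$ and $Q^0$ have $1+\chi^2=(1+t^2)^N\le e^{1/9}$. This gives the lower bound $1/(8\sqrt N)$. The larger of the two bounds proves (c). \done

\medskip
\noindent{\bf Proof of Proposition 1:} Let $X$ be uniform on $\{-1,1\}^P$, and put $\rho^2=\log P/(4N)\le1/4$. Under $Q_j$, take $\varphi(X)=(1+\rho X_j)/2$ and $Y(0)=Y(1)=(1+X_j)/2$. Then $Q_j\in\mathcal M(1,P)$ and $\tau=0$. Writing $\xi_{ij}=(2W_i-1)X_{ij}$, we have $\widetilde\tau=\frac12\sum_i\kappa_i\xi_{ij}$ under $Q_j$.

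Let $Q$ be the law of the covariates and treatments when the treatments are independent fair coins. Under $Q$ the $\xi_{ij}$ are independent random signs. The likelihood ratio of the covariates and treatments under $Q_j$ is $L_j=\prod_i(1+\rho\xi_{ij})$. Hence
\[
\frac1P\sum_jE_{Q_j}\widetilde\tau=\frac12E_Q\sum_i\kappa_i\bar\xi_i,\qquad\text{where}\quad \bar\xi_i=\frac1P\sum_jL_j\xi_{ij}.
\]
Each $\bar\xi_i$ has mean $\rho$ and variance at most $(1+\rho^2)^N/P\le P^{-3/4}\le N^{-3}$. It follows that $E_Q\max_i|\bar\xi_i-\rho|\le1/N$. The weights total $2$ except on an event of probability $2^{1-N}$, where they vanish. The average bias is therefore at least $\rho(1-2^{1-N})-1/N$, which exceeds $\rho/2$ for large $N$. \done

\section{Proof of Theorem 4}

Work within one block. Constants now depend on $\eta$ and $T$. Call each period a propensity period or a prognostic period, according to which model satisfies the hypothesis; if both do, choose either. For a unit that reaches period $t$, define
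\[
(a_t^\circ,\ m_t^\circ,\ \Delta_t,\ \zeta_t)=
\begin{cases}
(\alpha_t,\ m_t,\ \alpha_t-a_t,\ v_t)&\text{in a propensity period,}\\
(a_t,\ \Psi_t,\ \Psi_t-m_t,\ u_t)&\text{in a prognostic period,}
\end{cases}
\]
where $u_t=1-D_ta_t$ and $v_t=D_t(Z_{t+1}-m_t)$. Let $Z_t^\circ$ follow the recursion \eqref{eq:recursion} with $(a_t^\circ,m_t^\circ)$, and put $e_t=Z_t-Z_t^\circ$, so that $e_{T+1}=0$. For periods that are not reached, set $\Delta_t$, $\zeta_t$, $\omega_t$ and $e_t$ to zero. Let $\mathcal H_{it}$ be generated by the earlier units of the block and the history $H_t$ of unit $i$. The learners are nonanticipating, so the forecasts and $\omega_t$ are $\mathcal H_{it}$-measurable.

\smallskip
\textit{Step 1: the oracle is unbiased.} We claim that $E(Z_t^\circ\mid\mathcal H_{it})=\Psi_t$ whenever period $t$ is reached. The claim for $t+1$, or the definition of $\Psi_T$ if $t=T$, gives $E(Z_{t+1}^\circ\mid\mathcal H_{it},D_t=1)=\Psi_t$. Hence
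\[
E(Z_t^\circ\mid\mathcal H_{it})=m_t^\circ+(a_t^\circ/\alpha_t)(\Psi_t-m_t^\circ)=\Psi_t
\]
in both kinds of period, and the claim follows by backward induction. In particular, the variables $Z_{i1}^\circ-\theta$ are bounded martingale differences in $i$.

\smallskip
\textit{Step 2: expansion of the error.} Subtracting the two recursions gives
\[
e_t=-\Delta_t\zeta_t+D_ta_te_{t+1}+
\begin{cases}
D_t\Delta_te_{t+1}&\text{in a propensity period,}\\
0&\text{in a prognostic period.}
\end{cases}
\]
All the factors are bounded, and $\prod_{l<t}D_la_l=b^{t-1}\omega_t$. Iterating gives
\begin{equation}
|e_t|\le C\sum_{l\ge t}|\Delta_l|,\qquad
\Big|e_1+\sum_{t=1}^Tb^{t-1}\omega_t\Delta_t\zeta_t\Big|\le C\sum_{t=1}^T\Delta_t^2 .
\label{eq:expand}
\end{equation}

\smallskip
\textit{Step 3: bounds for each period.} Put $\Gamma_t=E\sum_i\Delta_{it}^2$ and $\Omega_t=E|\sum_i\omega_{it}\Delta_{it}\zeta_{it}|$. Result 1 applies to the routine for period $t$, with the $\sigma$-fields $\mathcal H_{it}$ and with the units that do not reach $t$ skipped.

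In a propensity period, take $f=\alpha_t$ in \eqref{eq:keyf}. Since $E(u_t\mid\mathcal H_{it})=\Delta_t/\alpha_t$ and $b\ge\alpha_t$, we obtain
\[
\Gamma_t+2b\,\Omega_t\le R+C .
\]
In a prognostic period, take $g=\Psi_t$ in \eqref{eq:keyg}, and write $v_t=D_t(Z_{t+1}^\circ-m_t)+D_te_{t+1}$. By Step 1, the first term has conditional mean $\Delta_t/\alpha_t$. For the second, $2b|\Delta_te_{t+1}|\le\frac12\Delta_t^2+2b^2e_{t+1}^2$. With \eqref{eq:expand}, this gives
\[
\tfrac12\Gamma_t+2b\,\Omega_t\le R+C+C\sum_{l>t}\Gamma_l .
\]
Backward induction shows that $\Gamma_t+\Omega_t\le C(R+1)$ for every $t$. By \eqref{eq:expand},
\[
E\Big|\sum_ie_{i1}\Big|+E\sum_ie_{i1}^2\le C(R+1).
\]
Summing over the blocks gives \eqref{eq:close}, with $Z_{i1}$ and $Z_{i1}^\circ$ in place of $\psi_i$ and $\psi_i^\circ$.

\smallskip
\textit{Step 4: conclusion.} By Step 1, the normalized block sums of $Z_{i1}^\circ-\theta$ have mean zero, variance $\sigma^2=n^{-1}\sum_iE(Z_{i1}^\circ-\theta)^2$ and bounded fourth moments. A unit follows the rule in all periods with probability at least $\eta^T$. On that event, $Z_1^\circ$ is affine in $Y$ with slope $\prod_ta_t^\circ\ge1$. The variance condition therefore gives $\sigma^2\ge\eta^T\sigma_0^2$. The proofs of Theorem 2(a) and (b) use only these facts, \eqref{eq:close}, boundedness and the independence of the blocks, so both conclusions follow. \done

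\begin{thebibliography}{99}
\small

\bibitem[Abadie and Imbens(2006)]{ai06} Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \textit{Econometrica} 74, 235--267.

\bibitem[Antonelli et al.(2018)]{acpa18} Antonelli, J., Cefalu, M., Palmer, N. and Agniel, D. (2018). Doubly robust matching estimators for high dimensional confounding adjustment. \textit{Biometrics} 74. arXiv:1612.00424.

\bibitem[Athey et al.(2018)]{aiw18} Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \textit{J. R. Stat. Soc. B} 80, 597--623.

\bibitem[Balakrishnan et al.(2023)]{bkw23} Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

\bibitem[Benkeser et al.(2017)]{bcvg17} Benkeser, D., Carone, M., van der Laan, M. J. and Gilbert, P. B. (2017). Doubly robust nonparametric inference on the average treatment effect. \textit{Biometrika} 104, 863--880.

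\bibitem[Bonvini et al.(2024)]{bkdb24} Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

\bibitem[Cai and Guo(2017)]{cg17} Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \textit{Ann. Statist.} 45, 615--646.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cl06} Cesa-Bianchi, N. and Lugosi, G. (2006). \textit{Prediction, Learning, and Games}. Cambridge University Press.

\bibitem[Chernozhukov et al.(2018)]{dml18} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \textit{Econom. J.} 21, C1--C68.

\bibitem[Gaillard and Gerchinovitz(2015)]{gg15} Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. \textit{Conference on Learning Theory}.

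\bibitem[Garg et al.(2024)]{gjrr24} Garg, S., Jung, C., Reingold, O. and Roth, A. (2024). Oracle efficient online multicalibration and omniprediction. \textit{ACM-SIAM Symposium on Discrete Algorithms}.

\bibitem[Gu(2026)]{gu26} Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. Preprint.

\bibitem[Gu et al.(2026)]{gycf26} Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. Preprint.

\bibitem[Hahn(1998)]{hahn98} Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \textit{Econometrica} 66, 315--331.

\bibitem[Han and Wang(2013)]{hw13} Han, P. and Wang, L. (2013). Estimation with missing data: beyond double robustness. \textit{Biometrika} 100, 417--430.

\bibitem[Hansen(2008)]{hansen08} Hansen, B. B. (2008). The prognostic analogue of the propensity score. \textit{Biometrika} 95, 481--488.

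\bibitem[Hirshberg and Wager(2021)]{hw21} Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \textit{Ann. Statist.} 49, 3206--3227.

\bibitem[Jin and Syrgkanis(2024)]{js24} Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

\bibitem[Kot{\l}owski et al.(2016)]{kkm16} Kot{\l}owski, W., Koolen, W. M. and Malek, A. (2016). Online isotonic regression. \textit{Conference on Learning Theory}.

\bibitem[Liu et al.(2023)]{lww23} Liu, L., Wang, X. and Wang, Y. (2023). Root-$n$ consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity. arXiv:2305.04174.

\bibitem[Luedtke et al.(2017)]{lsvc17} Luedtke, A. R., Sofrygin, O., van der Laan, M. J. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

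\bibitem[Rakhlin and Sridharan(2014)]{rs14} Rakhlin, A. and Sridharan, K. (2014). Online non-parametric regression. \textit{Conference on Learning Theory}.

\bibitem[Robins et al.(1994)]{rrz94} Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \textit{J. Amer. Statist. Assoc.} 89, 846--866.

\bibitem[Robins et al.(2009)]{rtlv09} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \textit{Electron. J. Stat.} 3, 1305--1321.

\bibitem[Rosenbaum and Rubin(1983)]{rr83} Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. \textit{Biometrika} 70, 41--55.

\bibitem[Rotnitzky et al.(2017)]{rrb17} Rotnitzky, A., Robins, J. and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.

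\bibitem[Smucler et al.(2019)]{srr19} Smucler, E., Rotnitzky, A. and Robins, J. M. (2019). A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts. arXiv:1904.03737.

\bibitem[Tan(2020)]{tan20} Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. \textit{Ann. Statist.} 48, 811--837.

\bibitem[van der Laan et al.(2024)]{vlc24} van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

\bibitem[van der Laan and Lendle(2014)]{vl14} van der Laan, M. J. and Lendle, S. D. (2014). Online targeted learning. U.C. Berkeley Division of Biostatistics working paper.

\bibitem[van der Vaart and Wellner(1996)]{vw96} van der Vaart, A. W. and Wellner, J. A. (1996). \textit{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Vovk et al.(2005)]{vts05} Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. \textit{Workshop on Artificial Intelligence and Statistics}.

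\bibitem[Wang and Shah(2024)]{ws24} Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. \textit{Ann. Statist.} 52. arXiv:2011.08661.

\bibitem[Yang and Zhang(2023)]{yz23} Yang, S. and Zhang, Y. (2023). Multiply robust matching estimators of average and quantile treatment effects. \textit{Scand. J. Stat.} 50. arXiv:2001.06049.

\bibitem[Zhang et al.(2021)]{zjb21} Zhang, Y., Ji, W. and Bradic, J. (2021). Dynamic treatment effects: high-dimensional inference under model misspecification. arXiv:2111.06818.

\end{thebibliography}
\end{document}
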